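# Capacity and Delay of Unit-Speed Fourier Trajectories for Data Harvesting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many harmonics a Fourier series trajectory needs in order to keep up with the data in a heavily loaded harvesting problem. One agent moves at unit speed on a closed curve with $n$ harmonics, collects fluid data generated at constant rates at $M$ targets, and delivers it to a base. When the communication ranges are disjoint discs of radius $r$ and transfer rates decay linearly with distance, we prove that the supremum of the stable loads is $1-(1+o(1))\sqrt{L/(2rn)}$. Here $L$ is the length of a shortest tour in a metric that measures lost service. We also find the asymptotically optimal mean backlog at load $1-\kappa/\sqrt n$, as an infimum over polling schedules, for every $\kappa$ above the stability threshold and outside a discrete set. Both results extend to unequal ranges, to higher dimensions, and to rates that fall from their peak like a power $\gamma\in(0,2]$ of distance. The main tool is a sharp inequality for the length of a trigonometric curve near a point.

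## I. Introduction

Mobile agents can serve sensors that have no communication path to their base. In the *data harvesting* problem, an agent downloads data while it is close to a target and uploads it while it is close to the base. Transfer rates depend on distance, so the trajectory determines both the delay of the data and whether the queues remain bounded.

Stability is well understood when the agent controls its speed. Le Ny, Dahleh, Feron and Frazzoli [2] characterize the stabilizable arrival rates for fluid queues with position-dependent service. Smith, Schwager and Rus [3] give a stability criterion on a prescribed closed path and compute speed profiles by linear programming. In a stochastic model, Çelik and Modiano [4] obtain stability at every load $\rho<1$, with delay of order $1/(1-\rho)$.

A second approach fixes the speed and optimizes the path. Following the elliptical trajectories of [5], Khazaeni and Cassandras [1] let agents move at full speed along truncated Fourier series and adjust the coefficients by gradient descent. Fourier trajectories have since been used for persistent monitoring [6], [7]. The rationale is that a rich enough family approximates optimal behavior. We know of no earlier result that says how rich the family must be for the queues to be stable.

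In this paper, we ask how much traffic $n$ harmonics can carry. We consider one agent, constant inflows and disjoint ranges, and keep the geometry and traffic proportions fixed. The first contribution is an asymptotically exact answer. For the linear rate model of [1] with common range $r$, the number of harmonics needed at load $\rho$ is
$$
n^*(\rho)\sim\frac{L}{2r(1-\rho)^2},\qquad \rho\uparrow1 .
$$
The second contribution is the optimal backlog on this scale, apart from a discrete set of threshold values. The third is the inequality behind both: along a Fourier curve of length $T$ with $n$ harmonics, the mean distance from any point is at least $T/(8n)$, and this is sharp.

Bounding length by counting intersections is a classical idea, found in work on Spijker's lemma [8]. Counting intersections with lines gives only $T/(4\pi n)$ here. We obtain the sharp constant by counting intersections with the orbits of a harmonic oscillator, an instance of the Crofton formula for geodesics [9]. To show that the targets compete for the same harmonics, we combine this with the zero-counting method of Erdős and Turán [10], in the Fourier form presented by Soundararajan [11].

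Section II formulates the problem and Section III gives the results, including a version for several agents. Section IV evaluates an example, Section V compares with an agent that can stop, and Section VI concludes. The longer proofs are in the appendices.

## II. Problem Formulation

We use the queueing model of [1] with one agent. The base $w_0$ and the targets $w_1,\dots,w_M$, $M\ge1$, are points of $\mathbb R^2=\mathbb C$, called *stations*. An agent at $x$ communicates with station $i$ at normalized rate $p_i(x)\in[0,1]$. We assume:

**(A1)** Each $p_i$ is Hölder continuous and vanishes outside a closed disc $D_i$ centered at $w_i$. These discs are pairwise disjoint.

**(A2)** We have $p_i(x)<1$ for $x\ne w_i$, and $1-p_i(x)\sim(|x-w_i|/r_i)^\gamma$ as $x\to w_i$, where $r_i>0$ and $0<\gamma\le2$.

**(A3)** Target $i$ has a constant inflow rate $\sigma_i>0$, and all queues start empty.

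The model $p_i(x)=(1-|x-w_i|/r_i)_+$ used in [1] has $\gamma=1$. A smooth radial rate with a nondegenerate peak has $\gamma=2$.

Let $s(t)$ be the agent's position and $P_i(t)=\int_0^tp_i(s(t'))\,dt'$. Let $\mu_i,\beta_i>0$ be the maximal collection and delivery rates for the data of target $i$. With the reflection map $\Psi f(t)=f(t)-\min_{[0,t]}f$, the contents at the target and on board are
$$
X_i=\Psi(\sigma_it-\mu_iP_i),\qquad Z_i=\Psi(\sigma_it-X_i-\beta_iP_0).\tag{1}
$$
We write $\sigma_i=\rho\hat\sigma_i$ and normalize the fixed proportions $\hat\sigma_i$ so that
$$
\theta_i=\hat\sigma_i/\mu_i\quad(i\ge1),\qquad\theta_0=\max_{i\ge1}\hat\sigma_i/\beta_i
$$
satisfy $\sum_{i=0}^M\theta_i=1$. We call $\rho$ the *load*.

**Fourier Series Trajectories:** Let $\mathcal F_n$ be the set of nonconstant curves
$$
z(u)=\sum_{|j|\le n}c_je^{\mathrm iju},\qquad c_j\in\mathbb C,\qquad z(0)=w_0 .
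$$
This is the family of [1] with a common base frequency for the two coordinates. Unequal base frequencies are considered in Proposition 9. The agent follows $z$ at unit speed, so its period is the length $T=\int|z'|\,du$. Integrals in $u$ run over $[0,2\pi]$.

### A. Performance Measures

**Capacity:** Put $\bar p_i=P_i(T)/T$. The queues are bounded if and only if
$$
\rho\le\rho(z):=\min_{0\le i\le M}\bar p_i/\theta_i ,\tag{2}
$$
a criterion of the same kind as [3, Lemma II.5]. Necessity follows from $X_i\ge\sigma_it-\mu_iP_i$ and $X_i+Z_i\ge\sigma_it-\beta_iP_0$.

For sufficiency, note that if $f(t+T)\le f(t)$ for all $t$, then for $t\ge T$ the minimum in $\Psi f(t)$ is attained in $[t-T,t]$. Under (2) this makes $X_i$ periodic from time $T$. Since $X_i(t+T)\ge X_i(t)$, the same observation makes $Z_i$ periodic from time $2T$.

**Backlog:** For a stable trajectory and a weight $q\in[0,1]$, the long-run cost is therefore
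$$
J(z,\rho)=\frac1T\int_{2T}^{3T}\sum_{i=1}^M\big(X_i+(1-q)Z_i\big)\,dt .\tag{3}
$$
The integrand differs from the queueing objective $qJ_1-(1-q)J_2$ of [1] by a term independent of the trajectory. For $q=0$, the ratio $J/\sum_i\sigma_i$ is the mean delay from generation to delivery. We set $J=\infty$ for unstable trajectories.

**Lost Service:** Let $\omega=1-\sum_ip_i$. This function vanishes exactly at the stations and equals $1$ outside the discs. The service lost in one period is
$$
W=\int\omega(z)|z'|\,du=T\Big(1-\sum_i\bar p_i\Big)\le T\big(1-\rho(z)\big).\tag{4}
$$
The *effective distance* $\ell_{ij}$ is the infimum of $\int\omega\,|dx|$ over paths from $w_i$ to $w_j$. It is a metric on the stations. Let $L$ be the length of a shortest closed tour of all stations in this metric.

### B. Optimization Problem

We study the two quantities
$$
\rho_n^*=\sup_{z\in\mathcal F_n}\rho(z),\qquad J_n^*(\rho)=\inf_{z\in\mathcal F_n}J(z,\rho)
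$$
as $n\to\infty$. Their limits are described by polling schedules.

A *schedule* $S$ is a $1$-periodic, piecewise constant function with values in $\{0,\dots,M\}$ that takes the value $i$ for a fraction $\theta_i$ of the time. Its maximal intervals of constancy are its *visits*. Let $L(S)$ be the sum of the effective distances between consecutive visits in one period. By the triangle inequality, $\min_SL(S)=L$. Let $Q(S)$ be the cost (3) with $T=\rho=1$ and $P_i(t)=\int_0^t\mathbf 1[S=i]$. Time shifts of $S$ change neither $L(S)$ nor $Q(S)$.

Define a scale $\varepsilon_n$ and a mean range $\bar r$ by
$$
\varepsilon_n=n^{-\gamma/(\gamma+1)},\qquad \bar r^{-\gamma/(\gamma+1)}=\sum_{i=0}^M\theta_ir_i^{-\gamma/(\gamma+1)} .
$$
For $\tau>0$ let
$$
G(S,\tau)=\frac{L(S)}\tau+\frac1{\gamma+1}\Big(\frac{\tau}{4\bar r}\Big)^\gamma .
$$
This function of $\tau$ strictly decreases and then strictly increases. Its minimum is
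$$
\kappa(S)=\Big(\frac{(\gamma+1)L(S)}{4\gamma\bar r}\Big)^{\gamma/(\gamma+1)} .
$$
Put $\kappa^*=\min_S\kappa(S)$. Since $L(S)$ is a sum of terms from a finite set of positive numbers, every bounded interval contains only finitely many values $\kappa(S)$.

## III. Optimization Methodology

A long period makes travel between stations negligible. However, the extra length must be spent near the stations, and a curve with $n$ harmonics cannot fit much length into a small disc. We first quantify this constraint and then balance the two losses.

### A. Length of a Fourier Curve Near a Point

For a $2\pi$-periodic function $\varphi$, write $\bar\varphi$ for its mean.

**Proposition 1.** *Let $z$ be a nonconstant complex trigonometric polynomial of degree at most $n$. Let $w\in\mathbb C$, $\delta>0$ and $0<\gamma\le2$. For every smooth $2\pi$-periodic $\varphi\ge0$,*
$$
\frac{\gamma+1}{\gamma\,\delta^{\gamma+1}}\int\varphi\,\big(\delta^\gamma-|z-w|^\gamma\big)_+|z'|\,du\le4n\bar\varphi+C\|\varphi'\|_2\log\Big(2+\frac{\|z-w\|_\infty}\delta\Big),\tag{5}
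$$
*where $C$ depends only on $\gamma$.*

*Proof:* See Appendix A. ∎

**Corollary 2.** *Under the same hypotheses, if $z$ has length $T$, then*
$$
\frac1T\int|z-w|^\gamma|z'|\,du\ge\frac1{\gamma+1}\Big(\frac T{4n}\Big)^\gamma .\tag{6}
$$
*Equality holds for $z=w+\delta\cos nu$.*

*Proof:* Integrate
$$
|z-w|^\gamma\ge\delta^\gamma-\big(\delta^\gamma-|z-w|^\gamma\big)_+\tag{7}
$$
with respect to arc length, and apply (5) with $\varphi=1$ and $\delta=T/(4n)$. On the stated curve, $T=4n\delta$ and $|z-w|$ is uniformly distributed on $[0,\delta]$ with respect to arc length. ∎

The proof also applies to any measurable part of the curve, with $T$ replaced by the length of that part. Some restriction on $\gamma$ is necessary, because the circle $w+e^{\mathrm inu}$ violates (6) when $\gamma\ge4$.

### B. Trajectories Near Full Load

We say that curves $z_n\in\mathcal F_n$, with periods $T_n$ and trajectories $s_n$, *follow* $(S,\tau)$ if $\varepsilon_nT_n\to\tau\in(0,\infty)$ and, for each $i$,
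$$
p_i(s_n(T_nt))\to\mathbf 1[S(t)=i]\quad\text{in }L^1(0,1).
$$
Assumptions (A1)–(A3) are in force from now on.

**Proposition 3.** *Let $\kappa>0$. Suppose that, along a sequence $n\to\infty$, curves $z_n\in\mathcal F_n$ satisfy $\bar p_i\to\theta_i$ for all $i$ and $1-\sum_i\bar p_i\le(\kappa+o(1))\varepsilon_n$. Then a subsequence follows some $(S,\tau)$ with $G(S,\tau)\le\kappa$.*

*Proof:* See Appendix B. ∎

By (2) and $\sum_i\bar p_i\le1$, these hypotheses hold whenever $\rho(z_n)\ge1-(\kappa+o(1))\varepsilon_n$.

**Proposition 4.** *Let $\tau>0$, and let $S$ be a schedule that begins a base visit at time $0$. There are $z_n\in\mathcal F_n$ that follow $(S,\tau)$ and satisfy*
$$
\rho(z_n)\ge1-\big(G(S,\tau)+o(1)\big)\varepsilon_n .
$$

*Proof:* See Appendix C. ∎

### C. Optimal Capacity and Backlog

**Theorem 5.** *Under (A1)–(A3),*
$$
\rho_n^*=1-(\kappa^*+o(1))\varepsilon_n=1-(1+o(1))\Big(\frac{(\gamma+1)L}{4\gamma\,\bar r\,n}\Big)^{\gamma/(\gamma+1)} .
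$$
*Hence the least $n$ for which some curve in $\mathcal F_n$ is stable at load $\rho$ satisfies*
$$
n^*(\rho)\sim\frac{(\gamma+1)L}{4\gamma\bar r}\,(1-\rho)^{-1-1/\gamma},\qquad\rho\uparrow1 .
$$

*Proof:* Apply Proposition 4 to a shortest tour and the minimizing $\tau$. This gives $\rho_n^*\ge1-(\kappa^*+o(1))\varepsilon_n$. If $\rho(z_n)\ge1-\kappa\varepsilon_n$ held infinitely often with $0<\kappa<\kappa^*$, Proposition 3 would give a pair with $G(S,\tau)<\kappa^*$, which is impossible. The last assertion follows by inversion, since $\rho_n^*$ is nondecreasing. ∎

**Theorem 6.** *Assume (A1)–(A3). Let $\kappa>\kappa^*$ differ from every $\kappa(S)$, and let $\rho_n=1-(\kappa+o(1))\varepsilon_n$. Then*
$$
\varepsilon_nJ_n^*(\rho_n)\to\inf\{\tau Q(S):G(S,\tau)\le\kappa\}.
$$
*In particular, for $\gamma=1$,*
$$
(1-\rho_n)J_n^*(\rho_n)\to\inf_{S:\,L(S)<2\bar r\kappa^2}\ \frac{2L(S)Q(S)}{1+\sqrt{1-L(S)/(2\bar r\kappa^2)}} .\tag{8}
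$$

*Proof:* Suppose that $z_n$ follows $(S,\tau)$ and is stable at load $\rho_n$. Then $P_i(T_nt)/T_n$ converges to $\int_0^t\mathbf 1[S=i]$ uniformly on $[0,3]$. The map $\Psi$ is positively homogeneous and Lipschitz in the uniform norm, so (1) and (3) give
$$
\varepsilon_nJ(z_n,\rho_n)\to\tau Q(S).\tag{9}
$$
Proposition 3 and (9), applied to nearly optimal curves along any subsequence, prove the lower bound.

If $G(S,\tau)<\kappa$, shift $S$ so that it begins with a base visit. The curves of Proposition 4 are eventually stable at load $\rho_n$, so $\limsup\varepsilon_nJ_n^*(\rho_n)\le\tau Q(S)$. If $G(S,\tau)=\kappa$, then $\kappa(S)<\kappa$ by hypothesis, and an arbitrarily small change of $\tau$ makes $G<\kappa$. This proves the upper bound.

For (8), take the smaller root of $L(S)/\tau+\tau/(8\bar r)=\kappa$. ∎

These results have three consequences. First, optimal capacity is attained asymptotically by following a shortest effective tour and oscillating along a short segment at each station, as constructed in Appendix C. Loops and spirals cannot improve the leading term.

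Second, the number of harmonics restricts the route. Near full load, a schedule $S$ needs asymptotically $L(S)/L$ times as many harmonics as stability alone. Just above the threshold $\kappa^*$, only schedules of minimal effective length are available, even if a longer one would otherwise give a smaller backlog.

Third, the shape of the peak in (A2) sets the exponent. Linear decay needs order $(1-\rho)^{-2}$ harmonics, while a smooth nondegenerate radial peak needs order $(1-\rho)^{-3/2}$.

### D. Extensions

Consider $N$ identical agents, each following a curve in $\mathcal F_n$ and possibly leaving the base at a different time. As in [1], each agent delivers the data it collects, and a target is connected to at most one agent at a time. Let $\rho^*_{n,N}$ be the supremum of the stable loads.

**Proposition 7.** *Suppose that $\hat\sigma_i/\beta_i$ is the same for all targets and that $N\theta_i<1$ for $i\ge1$. Suppose also that $L$ can be approached by tours that visit each station once and whose legs avoid all target discs other than those of their endpoints. Then*
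$$
\rho^*_{n,N}=N\big(1-(\kappa^*+o(1))\varepsilon_n\big).
$$

Motion in additional dimensions does not change the formulas.

**Proposition 8.** *Proposition 1 through Theorem 6 hold in $\mathbb R^d$ for every $d\ge2$, with balls in place of discs and $\mathbb R^d$-valued trigonometric polynomials.*

Finally, [1] allows the two coordinates to have different base frequencies. This freedom does not improve the exponent, provided the stations are not aligned with an axis.

**Proposition 9.** *Suppose that the stations do not all lie on one horizontal or one vertical line. There is $c>0$ such that, for every $n$ and every pair of positive base frequencies, each unit-speed trajectory with $n$ harmonics per coordinate is unstable for $\rho>1-c\varepsilon_n$.*

*Proof of Propositions 7–9:* See Appendix D. ∎

## IV. Numerical Example

Place the base and three targets at the corners of a square of side $4$, with linear decay and range $r=0.5$. Any path between two stations loses at least $0.25$ in each end disc and at least $3$ outside the discs. The sides of the square attain this bound, so $L=14$.

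For every choice of traffic proportions, Theorem 5 gives $n^*(\rho)\sim14/(1-\rho)^2$. The corresponding curves have period asymptotic to $2L/(1-\rho)$ and oscillation amplitude asymptotic to $r(1-\rho)$. The table evaluates these leading terms. Its entries are not exact finite-$n$ values.

| Load | Harmonics | Period | Amplitude |
|---|---|---|---|
| 0.90 | 1,400 | 280 | 0.050 |
| 0.95 | 5,600 | 560 | 0.025 |
| 0.99 | 140,000 | 2,800 | 0.005 |

The simulations in [1] have total load below $0.13$, so they lie far from this regime.

## V. Comparison with Speed Control

By trigonometric interpolation, a curve with $\lceil M/2\rceil$ harmonics can pass through all $M+1$ stations. An agent that may stop on this curve stabilizes every $\rho<1$, by waiting at station $i$ for a sufficiently large multiple of $\theta_i$. The divergence in Theorem 5 is therefore caused by combining a finite Fourier series with full speed. The Hamiltonian argument in [1] forces full speed only where the position costate is nonzero, so it does not exclude such stops.

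An agent that can stop runs a schedule $S$ with period asymptotic to $L(S)/(1-\rho)$. By the argument for (9), its cost is asymptotic to $L(S)Q(S)/(1-\rho)$. Thus, for $\gamma=1$, formula (8) multiplies the cost of each available schedule by
$$
\frac{2}{1+\sqrt{1-n_S/n}},\qquad n_S=\frac{L(S)}{2\bar r(1-\rho)^2}.
$$
This factor is close to $2$ when the schedule first becomes available and tends to $1$ as $n/n_S\to\infty$.

## VI. Conclusions

For constant inflows and disjoint ranges, we have found the leading capacity loss of unit-speed Fourier trajectories and, away from a discrete set of thresholds, their optimal backlog near capacity. Both follow from a sharp bound on the length that a trigonometric curve can spend near a point. We have not determined the sharp constants for $\gamma>2$, for unequal base frequencies, or for teams outside the hypotheses of Proposition 7. Overlapping ranges and the backlog under random inflows also remain open.

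## Appendix A. Proof of Proposition 1

*1. A Crofton formula.* Let $\zeta$ be a random point of the open unit disc with density $\big(2\pi\sqrt{1-|\zeta|^2}\big)^{-1}$. For $x\in\mathbb C$ put
$$
F_\zeta(x)=|\zeta-x^2|^2-(1-|x|^2)^2=|\zeta|^2-1+2|x|^2-2\operatorname{Re}(\bar\zeta x^2).
$$
This is a real quadratic polynomial in the coordinates of $x$, and its zero set is an ellipse. We claim that
$$
\mathbb E\sum_{u:\,F_\zeta(z(u))=0}\varphi(u)=\frac4\pi\int\varphi\,\sqrt{(1-|z|^2)_+}\;|z'|\,du .\tag{10}
$$

There are no zeros with $|x|\ge1$, since then $|\zeta-x^2|>|x|^2-1\ge0$. Where $m=1-|z(u)|^2>0$, we have $F_\zeta(z(u))=0$ exactly when
$$
\zeta=\Phi(u,\alpha):=z(u)^2+me^{2\mathrm i\alpha}
$$
for some $\alpha\in[0,\pi)$, which is then unique.

Write $e^{-\mathrm i\alpha}z=a+\mathrm ib$, and let $b'=\partial_ub$. Then
$$
e^{-2\mathrm i\alpha}\Phi=1-2b^2+2\mathrm iab,\qquad1-|\Phi|^2=4mb^2 .
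$$
Also $e^{-2\mathrm i\alpha}\partial_\alpha\Phi=2\mathrm im$ and $\operatorname{Re}(e^{-2\mathrm i\alpha}\partial_u\Phi)=-4bb'$. The Jacobian of $\Phi$ therefore has absolute value $8m|bb'|$. Outside the null set $b=0$, its product with the density of $\zeta$ is $(2/\pi)\sqrt m\,|b'|$. Since $\int_0^\pi|b'|\,d\alpha=2|z'|$, the area formula gives (10).

*2. Averaging over scales.* Put $\nu=\gamma/2\in(0,1]$. For $x\ge0$ and $v>0$,
$$
(1-x^\nu)_+=\nu(1-x)_++\nu(1-\nu)\int_0^1(v-x)_+v^{\nu-2}\,dv,
$$
$$
(v-x)_+=\frac2\pi\int_0^v\sqrt{\frac{(y-x)_+}{v-y}}\,dy .
$$
All coefficients are nonnegative. Substituting $x=s^2$ and $y=R^2$ gives a nonnegative measure in $R\in(0,1]$, whose integral we denote by $\mathbb E$, such that
$$
\frac{\gamma+1}\gamma(1-s^\gamma)_+=\mathbb E\,\frac4{\pi R^2}\sqrt{(R^2-s^2)_+},\qquad s\ge0 .\tag{11}
$$
Integration over $s\in[0,1]$ shows that this is a probability measure. Integration against $\log(1/s)$, which is at least $\log(1/R)$ for $s\le R$, shows that $\mathbb E\log(1/R)<\infty$.

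Take $R$ independent of $\zeta$ and set
$$
g(u)=F_\zeta\Big(\frac{z(u)-w}{\delta R}\Big).
$$
This is a real trigonometric polynomial of degree at most $2n$, and $g(0)\neq0$ almost surely. By (10) and (11), the left side of (5) equals $\mathbb E\sum_{g(u)=0}\varphi(u)$.

*3. Counting zeros.* We follow [11, Section 4]. Factor $g$ in the variable $e^{\mathrm iu}$ and reflect the roots outside the unit disc. This gives
$$
\log|g(u)|=\text{const}+\sum_k\log|1-\bar v_ke^{\mathrm iu}|
$$
with at most $4n$ points $|v_k|\le1$. They include $e^{\mathrm iu}$ for every real zero $u$ of $g$.

Let $\tilde\varphi\ge0$ be the harmonic extension of $\varphi$ to the disc, and put $\Lambda\varphi=\sum_j|j|\hat\varphi(j)e^{\mathrm iju}$. The Fourier series of the logarithm gives
$$
\tilde\varphi(v)=\bar\varphi-\frac1\pi\int\log|1-\bar ve^{\mathrm iu}|\;\Lambda\varphi\,du,\qquad|v|\le1 .
$$
Summing over the $v_k$ and using $\int\Lambda\varphi\,du=0$, we obtain
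$$
\sum_{g(u)=0}\varphi(u)\le4n\bar\varphi-\frac1\pi\int\log|g|\;\Lambda\varphi\,du .\tag{12}
$$
By Parseval's identity, $\|\Lambda\varphi\|_1\le\sqrt{2\pi}\,\|\varphi'\|_2$. It remains to bound $\mathbb E\big|\log|g(u)|\big|$ uniformly in $u$.

Since $|F_\zeta(x)|\le1+4|x|^2$ and $\mathbb E\log(1/R)<\infty$, the positive part of $\log|g(u)|$ has mean at most $C\log(2+\|z-w\|_\infty/\delta)$.

For the negative part, $F_\zeta(x)$ is a monic quadratic in $\operatorname{Re}\zeta$. The set of $\zeta$ in the unit disc with $|F_\zeta(x)|\le\epsilon$ thus has area at most $8\sqrt\epsilon$, for every $x$. The density of $\zeta$ lies in $L^{3/2}$, so Hölder's inequality bounds the probability of this set by $C\epsilon^{1/6}$. Hence the negative part has bounded mean. Taking expectations in (12) proves (5). ∎

## Appendix B. Proof of Proposition 3

We omit the index $n$. Constants $c,C>0$ do not depend on $n$.

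*1. The period.* For large $n$ the curve meets every disc. Thus $W\ge g_0$, where $g_0>0$ is the least distance between two discs. Since $W\le C\varepsilon T$, it follows that $T\ge c/\varepsilon$.

On $D_0$ we have $\omega(x)\ge c|x-w_0|^\gamma$, and the length inside $D_0$ is at least $\bar p_0T$. Applying (6) to this part of the curve gives $W\ge cT^{\gamma+1}/n^\gamma$. As $n^\gamma=\varepsilon^{-\gamma-1}$, we get $T\le C/\varepsilon$ and then $W\le C$.

Pass to a subsequence on which $\varepsilon T\to\tau\in(0,\infty)$. Then
$$
\limsup W\le\kappa\tau .\tag{13}
$$
The curves are uniformly bounded, because their length outside the discs is at most $W$.

*2. The schedule.* View one period as a circle. Cut it whenever the agent enters a disc different from the last one it met, and label each resulting arc by the only disc met during it. There are at most $W/g_0\le C$ arcs.

On a further subsequence, the labels are fixed and the endpoints divided by $T$ converge. On an arc labeled $i$, we have $p_i=1-\omega$ and $p_j=0$ for $j\ne i$. Since $W/T\to0$, the rescaled rates converge in $L^1$ to the indicators of the limiting labels. Delete limiting arcs of length zero and merge neighbors with equal labels. Because $\bar p_i\to\theta_i$, the result is a schedule $S$, and the curves follow $(S,\tau)$.

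*3. Loss between stations.* Fix a small $\eta>0$ and let $B_i\subset\operatorname{int}D_i$ be the closed disc of radius $\eta$ about $w_i$. Write $W=W_{\rm in}+W_{\rm out}$ for the losses inside and outside $\bigcup_iB_i$.

Outside this union $\omega$ is bounded below, so the agent spends time $O(1)$ there. Its time $T_i$ in $B_i$ therefore satisfies $T_i/T\to\theta_i$. Moreover, each visit of $S$ corresponds to at least one arc of length $cT$ or more, which contains an instant in the corresponding $B_i$. Choose one such instant per visit.

Consider consecutive chosen instants, in $B_i$ and $B_j$. Let $f(x)$ be the effective distance from $w_i$ to $x$. It is $1$-Lipschitz, and $|(f\circ s)'|\le\omega(s)$ almost everywhere. Between the two instants, $f\circ s$ takes every value in $[\eta,\ell_{ij}-\eta]$. The values of $f$ on $\bigcup_kB_k$ have measure at most $2(M+1)\eta$. So the loss outside this union between the two instants is at least $\ell_{ij}-2(M+2)\eta$. Summing over the visits,
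$$
W_{\rm out}\ge L(S)-C_S\eta ,\tag{14}
$$
where $C_S$ does not depend on $\eta$.

*4. Loss near stations.* Choose smooth functions $0\le\chi_i\le1$, supported in $D_i$ and equal to $1$ on $B_i$. Put $\varphi_i=\chi_i(z)$, so that $\sum_i\bar\varphi_i\le1$.

Since $|\nabla\chi_i|\le C\omega$, we have $\|\varphi_i'\|_1\le CW\le C$. Bernstein's inequality $\|z'\|_\infty\le n\|z\|_\infty$ gives $\|\varphi_i'\|_\infty\le Cn$. Thus $\|\varphi_i'\|_2\le C\sqrt n$.

Put $h=\tau/(4n\varepsilon)$ and $\lambda_i=(r_i/\bar r)^{\gamma/(\gamma+1)}$. These numbers satisfy
$$
\sum_i\frac{\theta_i}{\lambda_i}=1,\qquad\Big(\frac{\lambda_ih}{r_i}\Big)^\gamma=\frac\varepsilon{\lambda_i}\Big(\frac\tau{4\bar r}\Big)^\gamma .\tag{15}
$$
Apply (5) with $w=w_i$, $\delta=\lambda_ih$ and $\varphi=\varphi_i$. Its error term is $O(\sqrt n\log n)=o(n)$. Together with (7) and (15), this gives
$$
\begin{aligned}
\sum_i\int_{z\in B_i}\Big(\frac{|z-w_i|}{r_i}\Big)^\gamma|z'|\,du
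&\ge\varepsilon\Big(\frac\tau{4\bar r}\Big)^\gamma\sum_i\Big[\frac{T_i}{\lambda_i}-\frac{\gamma h}{\gamma+1}\big(4n\bar\varphi_i+o(n)\big)\Big]\\
&\ge\frac\tau{\gamma+1}\Big(\frac\tau{4\bar r}\Big)^\gamma-o(1).
\end{aligned}
$$
By (A2), $W_{\rm in}$ is at least the left side times a factor that depends only on $\eta$ and tends to $1$ as $\eta\to0$. Add (14), let $n\to\infty$, and then let $\eta\to0$. We obtain $\liminf W\ge\tau G(S,\tau)$, and (13) completes the proof. ∎

## Appendix C. Proof of Proposition 4

Let the visits of $S$ have labels $i_k$ and durations $d_k$, with $i_1=0$. Keep $h$ and $\lambda_i$ as in (15), and fix $\eta\in(0,1)$.

*1. A smooth tour.* Choose disjoint closed arcs $I_k$ of the parameter circle, in the order of the visits, with $I_1$ starting at $0$ and
$$
|I_k|=2\pi(1-\eta)d_k/\lambda_{i_k}.
$$
They fit, since their total length is $2\pi(1-\eta)$ by (15). Choose a smooth closed curve $\Gamma$ that equals $w_{i_k}$ on $I_k$ and satisfies $\int\omega(\Gamma)|\Gamma'|\,du\le L(S)+\eta$. Let $K_i=\int p_i(\Gamma)|\Gamma'|\,du$.

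Choose smooth functions $0\le b_k\le1$, supported in the interior of $I_k$, with $\int b_k\,du=(1-\eta)|I_k|$. None of these choices depends on $n$. With $n'=\lfloor(1-\eta)n\rfloor$, set
$$
y(u)=\Gamma(u)+\sum_ka_kb_k(u)\cos n'u .
$$

*2. The amplitudes.* The mean of $|\sin|$ is $2/\pi$, and $h\to0$. Hence, uniformly for $0\le a_k\le Ch$, both the length of $y$ on $I_k$ and the service $\int_{I_k}p_{i_k}(y)|y'|\,du$ equal
$$
(1+o(1))\frac2\pi a_kn'\int b_k\,du=(1+o(1))\,4n(1-\eta)^3\frac{a_kd_k}{\lambda_{i_k}} .
$$
The service is continuous in $a_k$. By the intermediate value theorem, for large $n$ we can make it exactly $d_k(\tau/\varepsilon-K_{i_k}/\theta_{i_k})$, with $a_k\sim(1-\eta)^{-3}\lambda_{i_k}h$. Summing over the visits and adding the service in transit gives
$$
\int p_i(y)|y'|\,du=\theta_i\tau/\varepsilon\qquad\text{for every }i.\tag{16}
$$

*3. The loss.* The mean of $|\cos|^\gamma|\sin|$ is $2/(\pi(\gamma+1))$, and $b_k^{\gamma+1}\le b_k$. By (A2), the loss on $I_k$ is therefore at most
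$$
\frac{1+o(1)}{\gamma+1}\Big(\frac{a_k}{r_{i_k}}\Big)^\gamma\frac{d_k\tau}\varepsilon .
$$
By (15), the total loss of $y$ is at most
$$
L(S)+\eta+(1-\eta)^{-3\gamma}\frac\tau{\gamma+1}\Big(\frac\tau{4\bar r}\Big)^\gamma+o(1).\tag{17}
$$

*4. Truncation.* For $|j|>n$ we have $|j\pm n'|\ge\eta|j|$. Since $\Gamma$ and the $b_k$ are smooth, the Fourier tail of $y$ beyond degree $n$ is smaller in $C^1$ than every negative power of $n$. Remove this tail, and add the constant that restores the value $w_0$ at $u=0$. Call the result $z_n\in\mathcal F_n$.

By Hölder continuity of the $p_i$, passing from $y$ to $z_n$ changes the service integrals (16), the loss, and the length on each arc by $o(1)$. Thus the loss $W$ of $z_n$ obeys (17), and $T=\tau/\varepsilon+W+o(1)$. It follows that
$$
\rho(z_n)=\frac{\tau/\varepsilon+o(1)}{\tau/\varepsilon+W+o(1)}=1-\frac{W+o(1)}\tau\,\varepsilon .
$$
The agent spends consecutive fractions $d_k+o(1)$ of its period within distance $o(1)$ of the stations $w_{i_k}$. So the curves follow $(S,\tau)$. Letting $\eta$ tend to zero sufficiently slowly with $n$ completes the proof. ∎

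## Appendix D. Proofs of the Extensions

**Proposition 7.** Consider a stable system, and let $\bar p_{ij}$ be the mean of $p_i$ along the trajectory of agent $j$. Let $f_{ij}$ be the limiting fraction of the data of target $i$ collected by agent $j$, along a common sequence of times. Put $f_j=\max_{i\ge1}f_{ij}$.

Stability gives $\sum_jf_{ij}=1$ and $\bar p_{ij}\ge\rho\theta_if_{ij}$ for $i\ge1$. Since $\hat\sigma_i/\beta_i=\theta_0$ for every target, it also gives $\bar p_{0j}\ge\rho\theta_0f_j$. Hence every bracket in the identity
$$
\begin{aligned}
N-\rho={}&\sum_j\Big[1-\sum_{i\ge0}\bar p_{ij}\Big]+\sum_j\sum_{i\ge1}\big[\bar p_{ij}-\rho\theta_if_{ij}\big]\\
&+\sum_j\big[\bar p_{0j}-\rho\theta_0f_j\big]+\rho\theta_0\Big[\sum_jf_j-1\Big]
\end{aligned}
$$
is nonnegative. If $\rho\to N$, all of them tend to zero. Then $f_j-f_{ij}\to0$, so $\bar p_{ij}=\rho\theta_if_j+o(1)$ for all $i\ge0$. Summing over $i$ gives $\rho f_j\to1$, and hence $\bar p_{ij}\to\theta_i$. By Proposition 3, each bracket in the first sum is at least $(\kappa^*-o(1))\varepsilon_n$. This proves the upper bound.

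For the lower bound, carry out Appendix C with the tours in the hypothesis and the minimizing $\tau$. In each period, the times spent in a target disc $D_i$ lie in one window of length $(\theta_i+o(1))T<T/N$. Send all agents along this curve at spacing $T/N$. No two are then in a target disc together.

If $\rho<N\rho(z_n)$, each $X_i$ is eventually periodic with period $T/N$. Each agent then collects $\sigma_iT/N<\beta_i\bar p_0T$ from target $i$ per period, so the on-board queues are bounded as well. ∎

**Proposition 8.** Only Appendix A uses the dimension. It suffices to show that for each $\mathbb R^d$-valued trigonometric polynomial $z$ of degree at most $n$, there is a complex one $\tilde z$ of degree at most $n$ with $|\tilde z|=|z|$ and $|\tilde z'|\ge|z'|$. Applied to $z-w$, this reduces (5) to the plane. We use Bernstein's comparison argument (see [12]).

For $\epsilon>0$, the Fejér–Riesz theorem gives $|z(u)|^2+\epsilon=|H(e^{\mathrm iu})|^2$, where $H$ is a polynomial of degree at most $2n$ with no zeros in the closed unit disc. Put $\tilde z=e^{-\mathrm inu}H(e^{\mathrm iu})$.

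Let $e$ be a real unit vector and $\lambda\in\mathbb C$, $|\lambda|\le1$. Then $g=\tilde z-\lambda\,e\cdot z$ has the form $e^{-\mathrm inu}K(e^{\mathrm iu})$ with $\deg K\le2n$. By Rouché's theorem, the zeros $v_k$ of $K$ satisfy $|v_k|>1$. Therefore
$$
\operatorname{Im}\frac{g'}g=-n+\sum_k\operatorname{Re}\frac{e^{\mathrm iu}}{e^{\mathrm iu}-v_k}<0,
$$
since each summand is less than $1/2$. So $g'$ never vanishes, for any such $e$ and $\lambda$, and this gives $|\tilde z'|>|z'|$. Let $\epsilon\to0$ along a sequence on which the coefficients of $H$ converge. ∎

**Proposition 9.** After exchanging the axes and rescaling the parameter, the curve is $(x(u),y(\nu u))$, where $0<\nu\le1$ and $x,y$ have degree at most $n$. Let $T$ and $W$ be the long-run length and loss per $2\pi$ of parameter. These means exist by quasi-periodicity. Stability implies $\bar p_i\ge\rho\theta_i$ and $W/T\le1-\rho$.

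Let $4\eta>0$ be the smaller of the horizontal and vertical extents of the stations. If the curve stays at distance at least $\eta$ from some $w_i$, then $\omega\ge cp_i$ along it. In that case $1-\rho\ge c\rho\theta_i$, and we are done.

Otherwise, $x$ sweeps an interval of length $2\eta$ in each period. For either coordinate, let $\Delta$ be its distance from the set of corresponding coordinates of the stations. Then $\omega\ge c\min(1,\Delta^\gamma)$. Applied to the sweep of $x$, this gives $W\ge c$.

A nonconstant coordinate takes each value at most $2n$ times in its own period. For $0<\delta\le1$, its variation where $\Delta\le\delta$ is thus at most $4n(M+1)\delta$ per $2\pi$ of parameter, on average. Its remaining variation is at most $CW\delta^{-\gamma}$. With $\delta=n^{-1/(\gamma+1)}$ we obtain
$$
T\le Cn\delta+CW\delta^{-\gamma}\le CW/\varepsilon_n .
$$
Hence $1-\rho\ge c\varepsilon_n$. ∎
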